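# A short proof of the bias and variance bounds for the sticky coupling estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Darshan, Eberle and Stoltz estimate transport coefficients by sticky coupling of the Euler schemes of a reference diffusion and its perturbation by a force of size $\eta$. We give a short proof of their theorem: the estimator satisfies a central limit theorem, its variance is $O(|\eta|^{-1})$, and its bias stays bounded as $\eta\to0$. The setting is theirs. The noise is additive, the drift is Lipschitz and contractive at infinity, and the forcing is bounded and Lipschitz. The coefficients and the observable are smooth with polynomially growing derivatives, and the two chains start together. The proof rests on one contraction inequality, derived from the reflection principle. The bounds hold for every number of steps, with constants uniform over small time steps when time is measured in physical units.

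## 1 Introduction

A transport coefficient measures how a steady-state average responds to a small external force. The direct way to compute it is to apply a force of size $\eta$, average the response along a trajectory, and divide by $\eta$. The division produces a variance of order $\eta^{-2}$ and a finite-time bias of order $|\eta|^{-1}$. Darshan, Eberle and Stoltz [1, 2] gain a factor $|\eta|$ in both by subtracting the same average along a coupled copy of the reference dynamics. They use the discrete version [3] of the sticky coupling of Eberle and Zimmer [8].

The proof outlined in [1] starts from solutions of discrete Poisson equations. A long computation reduces the bias and the variance to weighted integrals of $\mathbf 1_{\{x\ne y\}}$ against the invariant measure of the coupled chain, plus higher-order terms. These integrals must then be shown to be $O(|\eta|)$. The article [2] is the authors' detailed account.

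We prove the theorem of [1] without discrete Poisson equations and without estimating the probability that the chains differ. Since the observable is smooth, it suffices to control $|x-y|(1+|x|^2+|y|^2)^n$. For large $n$ this function contracts outside a compact set. Adding a Gaussian error function of $|x-y|$, whose one-step expectation is explicit, makes it contract everywhere, up to an error proportional to $|\eta|$. The variance bound then follows by summing covariances, and the bias bound by a telescoping sum. Only classical general theorems are quoted, and each is stated where it is used.

Several ideas come from earlier work.

- Lemma 3 is a form of the reflection principle. Its special cases for the distance and for an error function of the distance appear in [7, Lemma 2.7] and [4, Section 6].
- Concave distances and their combination with Lyapunov functions are developed in [5, 6, 13]. The closest contraction results for Euler schemes are those of Eberle and Majka [7]. The use of a strong Lyapunov weight to absorb local expansion appears in [11].
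- Contraction is used to obtain perturbation bounds in [18] and variance bounds in [14].
- The telescoping argument is that of Mattingly, Stuart and Tretyakov [16], and the use of Harris' theorem for the coupled chain follows [1].

Our contribution is the short derivation of the weighted estimate in Proposition 4, and the direct deduction of both bounds from it.

**Outline.** Section 2 gives the setting. Section 3 defines the estimator, states the theorem, establishes the properties of the coupled chain and proves the theorem. Section 4 discusses sharpness and a weaker hypothesis. Appendix A proves a standard regularity result for the continuous Poisson equation.

## 2 Linear Response of the Nonequilibrium Dynamics

Fix $\beta>0$ and $\eta_\star>0$. For $|\eta|\le\eta_\star$, set $b_\eta=b+\eta F$ and consider on $\mathbb R^d$ the diffusion and its generator

$$
dX_t^\eta=b_\eta(X_t^\eta)\,dt+\sqrt{2/\beta}\,dW_t,\qquad \mathcal L_\eta=b_\eta\cdot\nabla+\beta^{-1}\Delta. \tag{1}
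$$

Let $\mathscr S$ be the space of smooth functions whose derivatives of every order, including order zero, grow at most polynomially. A family is *bounded in* $\mathscr S$ if, at each order, one polynomial bound holds for the whole family.

**Assumption 1.** The maps $b$ and $F$ are Lipschitz, $F$ is bounded, and there are $m>0$ and $M\ge0$ such that
$$
\langle x-y,b(x)-b(y)\rangle\le-m|x-y|^2\qquad\text{whenever }|x-y|\ge M.
$$

**Assumption 2.** The components of $b$ and $F$ lie in $\mathscr S$.

Both assumptions are in force throughout. The one-sided bound on $\nabla b_\eta$ also listed in [1] follows from the Lipschitz condition.

**Proposition 1.** *The dynamics (1) has a unique invariant probability measure $\nu_\eta$, and each of its moments is bounded uniformly in $|\eta|\le\eta_\star$. For every $g\in\mathscr S$ there is a family $(u_\eta)_{|\eta|\le\eta_\star}$, bounded in $\mathscr S$, such that $-\mathcal L_\eta u_\eta=g-\nu_\eta(g)$.*

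The proof is in Appendix A.

Let $R\in\mathscr S$ satisfy $\nu_0(R)=0$. The transport coefficient is the limit as $\eta\to0$ of $\alpha_{R,\eta}=\nu_\eta(R)/\eta$. Choose $\phi\in\mathscr S$ with $-\mathcal L_0\phi=R$, and put $S=F\cdot\nabla\phi\in\mathscr S$. Itô's formula and stationarity give $\nu_\eta(\mathcal L_\eta\phi)=0$. Hence

$$
-\mathcal L_\eta\phi=R-\eta S,\qquad \alpha_{R,\eta}=\nu_\eta(S). \tag{2}
$$

**Notation.** Let $L$ be a common Lipschitz constant of the $b_\eta$. The time step, written $\Delta t$ in [1], is denoted by $h$, and always satisfies
$$
0<h\le h_\star:=\min\{1/2,\ m/(4L^2)\}.
$$
The positive constants $C$ and $c$ may change from line to line. They may depend on $b,F,\beta,d,\eta_\star$, on the initial law, and on the test functions and exponents in use. They never depend on the forcing parameter, the time step or the number of steps.

Assumption 1 with $y=0$ gives $\langle x,b_\eta(x)\rangle\le-\frac m2|x|^2+C$. Since $|b_\eta(x)|^2\le2L^2|x|^2+C$, it follows that

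$$
|x+hb_\eta(x)|^2\le(1-mh/2)|x|^2+Ch. \tag{3}
$$

## 3 The Sticky Coupling Based Estimator

### 3.1 The Coupling in Discrete Time

Put $s=\sqrt{2h/\beta}$, and let $P_\eta(x,\cdot)=\mathcal N(x+hb_\eta(x),s^2\mathrm{Id})$ be the Euler kernel. We couple $P_\eta$ and $P_\zeta$ for arbitrary $\eta,\zeta\in[-\eta_\star,\eta_\star]$. Given $(x,y)$, set
$$
\hat x=x+hb_\eta(x),\qquad \hat y=y+hb_\zeta(y),\qquad a=|\hat y-\hat x|,\qquad \mathbf e=(\hat y-\hat x)/a,
$$
with $\mathbf e$ a fixed unit vector if $a=0$. Draw a standard Gaussian vector $G$ and write $G=\xi\mathbf e+G^\perp$, where $\xi=\langle\mathbf e,G\rangle$. With $\varphi$ the standard normal density on $\mathbb R$, define

$$
X'=\hat x+sG,\qquad
Y'=\begin{cases}X'&\text{with probability }\min\{1,\varphi(a/s-\xi)/\varphi(\xi)\},\\ \hat y+s(-\xi\mathbf e+G^\perp)&\text{otherwise.}\end{cases} \tag{4}
$$

The choice between merging and reflecting is made with an independent uniform variable. Denote the resulting kernel by $T=T_{\eta,\zeta}$.

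In both cases $Y'=\hat y+sG'$ with $G'=\xi'\mathbf e+G^\perp$, where $\xi'$ is independent of $G^\perp$. The two cases contribute $\min\{\varphi(t),\varphi(t+a/s)\}$ and $(\varphi(t)-\varphi(t+a/s))_+$ to the density of $\xi'$. These add up to $\varphi(t)$, so $G'$ is standard Gaussian and $T$ couples $P_\eta$ and $P_\zeta$.

Let $(X_k,Y_k)_{k\ge0}$ be the chain with kernel $T_{\eta,0}$. The estimator of [1] is
$$
\widehat\Psi^h_{\eta,N}=\frac1{\eta N}\sum_{k=0}^{N-1}\big[R(X_k)-R(Y_k)\big].
$$

### 3.2 Performance of the Estimator

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R\in\mathscr S$ satisfy $\nu_0(R)=0$. Suppose that $X_0=Y_0$ is a fixed point, or more generally has a fixed law with finite moments of all orders. There are constants $K_1,K_2$ such that, for all $0<|\eta|\le\eta_\star$, $0<h\le h_\star$ and $N\ge1$,*

$$
Nh\operatorname{Var}\big(\widehat\Psi^h_{\eta,N}\big)\le\frac{K_1}{|\eta|}, \tag{5}
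$$

$$
\Big|\mathbb E\big[\widehat\Psi^h_{\eta,N}\big]-\alpha_{R,\eta}\Big|\le K_2\Big(\frac1{Nh}+h\Big). \tag{6}
$$

*As $N\to\infty$, the estimator converges almost surely to a number $\alpha_{R,\eta,h}$ with $|\alpha_{R,\eta,h}-\alpha_{R,\eta}|\le K_2h$. The limit $\sigma^2_{\eta,h}=\lim_NN\operatorname{Var}(\widehat\Psi^h_{\eta,N})$ exists, and*
$$
\sqrt N\big(\widehat\Psi^h_{\eta,N}-\alpha_{R,\eta,h}\big)\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,\sigma^2_{\eta,h}).
$$

**Remark.** The bounds in [1] are written with $N$ in place of the physical time $Nh$. For a given time step they follow from (5) and (6), with constants $K_1/h$ and $K_2/h$. Section 4 shows that, in that form, the constants cannot be independent of $h$.

### 3.3 Properties of the Coupled Chain

On $\mathbb R^d\times\mathbb R^d$ define
$$
r(x,y)=|x-y|,\qquad Q(x,y)=1+|x|^2+|y|^2=1+\tfrac12\big(r^2+|x+y|^2\big).
$$
Note that $r\le Q$ and $r\le\sqrt{2Q}$. Every $g\in\mathscr S$ satisfies $|g(x)-g(y)|\le CrQ^n$ for all large $n$.

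The first lemma says that the merging step can be ignored when the test function is odd in the distance.

**Lemma 3.** *Let $H:\mathbb R\times\mathbb R^d\to\mathbb R$ be measurable, of polynomial growth, and odd in its first argument. Then*
$$
\mathbb E\,H\big(|X'-Y'|,\,X'+Y'\big)=\mathbb E\,H\big(a-2s\xi,\ \hat x+\hat y+2sG^\perp\big).
$$

*Proof.* Both sides vanish if $a=0$, so let $a>0$. Condition on $G^\perp$ and put $\chi(t)=H(a-2st,\hat x+\hat y+2sG^\perp)$.

Merging contributes nothing to the left side, because $H(0,\cdot)=0$. On the reflection event, $\xi$ has sub-probability density $\varphi(t)-\varphi(a/s-t)$ on $\{t<a/(2s)\}$. On that event $|X'-Y'|=a-2s\xi$ and $X'+Y'=\hat x+\hat y+2sG^\perp$. The conditional expectation of the left side is therefore
$$
\int_{-\infty}^{a/(2s)}\chi(t)\varphi(t)\,dt-\int_{-\infty}^{a/(2s)}\chi(t)\varphi(a/s-t)\,dt.
$$
Substitute $t\mapsto a/s-t$ in the second integral and use $\chi(a/s-t)=-\chi(t)$. The expression becomes $\int_{\mathbb R}\chi\varphi$, as required. ∎

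**Proposition 4.** *Let $T=T_{\eta,\zeta}$. For all integers $n\ge1$ and $k\ge0$,*

$$
T^kQ^n\le e^{-ckh}Q^n+C. \tag{7}
$$

*If $n\ge4(L+2)/m$, then also*

$$
T^k(rQ^n)\le C\big(e^{-ckh}\,r+|\eta-\zeta|\big)Q^n. \tag{8}
$$

*Proof.* Write $\hat Q=Q(\hat x,\hat y)$ and $\delta=|\eta-\zeta|\,\|F\|_\infty$. Then $a\le(1+Lh)r+h\delta$.

*Step 1: the effect of the noise.* We claim that

$$
TQ^n\le\hat Q^n+Ch\hat Q^{n-1},\qquad T(rQ^n)\le a\big(\hat Q^n+Ch\hat Q^{n-1}\big). \tag{9}
$$

For the first bound, expand the $n$-th power of
$$
Q(X',Y')=\hat Q+2s(\hat x\cdot G+\hat y\cdot G')+s^2(|G|^2+|G'|^2).
$$
The term with a single factor $s$ has mean zero. Each term with more factors $s$ has mean at most $Cs^2\hat Q^{n-1}$.

For the second bound, apply Lemma 3 with $H(t,w)=t\big(1+\frac12(t^2+|w|^2)\big)^n$. This gives $T(rQ^n)=J(a,\hat x+\hat y,s)$, where
$$
J(a,w,s)=\mathbb E\,H(a-2s\xi,\,w+2sG^\perp).
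$$
For fixed $\mathbf e$, the function $J$ is a polynomial in $(a,w,s)$ of degree at most $2n+1$, with coefficients bounded uniformly in $\mathbf e$. It is odd in $a$ (replace $\xi$ by $-\xi$) and even in $s$ (replace $G$ by $-G$). Hence $J(a,w,s)-H(a,w)$ is $as^2$ times a polynomial of degree at most $2n-2$. At $w=\hat x+\hat y$, that polynomial is bounded by $C\hat Q^{n-1}$, and $H(a,w)=a\hat Q^n$. This proves (9).

*Step 2: contraction outside a compact set.* By (3), there is a constant $C_1$ such that
$$
\hat Q^n+Ch\hat Q^{n-1}\le(\hat Q+Ch)^n\le\big((1-mh/2)Q+C_1h\big)^n.
$$
Set $q=4C_1/m$. If $Q>q$, the last expression is at most $(1-mh/4)^nQ^n$. If $Q\le q$, it exceeds this quantity by at most $Ch$. Thus
$$
\hat Q^n+Ch\hat Q^{n-1}\le e^{-nmh/4}Q^n+Ch\mathbf 1_{\{Q\le q\}}.
$$
The first bound in (9) now gives (7) by iteration.

For $n\ge4(L+2)/m$ we have $(1+Lh)e^{-nmh/4}\le e^{-2h}\le1-h$. The second bound in (9) then gives

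$$
T(rQ^n)\le(1-h)\,rQ^n+C_2h\,r\mathbf 1_{\{Q\le q\}}+Ch\delta Q^n. \tag{10}
$$

*Step 3: contraction on the compact set.* For $\ell>0$, and $Z$ a standard normal variable independent of $\xi$, let
$$
f(t)=\mathbb E\operatorname{sign}(t+\ell Z)=2\int_0^{t/\ell}\varphi(v)\,dv.
$$
This function is odd and increasing, and it is concave on $[0,\infty)$. Since $\ell Z-2s\xi$ is centered Gaussian with variance $\ell^2+4s^2$, Lemma 3 gives
$$
T[f(r)]=\mathbb Ef(a-2s\xi)=f(\theta a),\qquad \theta=\Big(1+\frac{8h}{\beta\ell^2}\Big)^{-1/2}.
$$
For $h\le1/2$ we have $(1+Lh)^2/(1-h)^2\le1+Ch$. We can therefore fix $\ell$, independently of $h$, so small that $\theta(1+Lh)\le1-h$. By monotonicity and concavity,

$$
T[f(r)]\le f\big(r+h(\delta-r)\big)\le f(r)-h\,rf'(r)+h\delta f'(0). \tag{11}
$$

*Step 4: adding the two inequalities.* Put $A=C_2/f'(\sqrt{2q})$ and $\rho=rQ^n+Af(r)$. Then
$$
Af'(r)\ge C_2\mathbf 1_{\{Q\le q\}},\qquad rQ^n\le\rho\le(1+Af'(0))\,rQ^n.
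$$
Adding $A$ times (11) to (10) yields
$$
T\rho\le\rho-h\,rQ^n+Ch\delta Q^n\le(1-ch)\rho+Ch\delta Q^n.
$$
Iterate, using $T^jQ^n\le CQ^n$ from (7). This gives $T^k\rho\le e^{-ckh}\rho+C\delta Q^n$, which implies (8). ∎

We use the proposition in two ways. With $\zeta=0$ and $X_0=Y_0$, it shows that the two chains stay close. For every $n$ (small values being covered since $Q\ge1$),

$$
\sup_k\mathbb E\big[Q^n(X_k,Y_k)\big]\le C,\qquad \sup_k\mathbb E\big[(rQ^n)(X_k,Y_k)\big]\le C|\eta|. \tag{12}
$$

With $\zeta=\eta$, it shows that each chain forgets its starting point. For $g\in\mathscr S$ and large $n$,

$$
|P_\eta^kg(x)-P_\eta^kg(y)|\le Ce^{-ckh}|x-y|\,Q(x,y)^n. \tag{13}
$$

### 3.4 Proof of Theorem 2

Write $D(x,y)=R(x)-R(y)$ and $D_k=D(X_k,Y_k)$. Let $(\mathcal F_k)$ be the filtration of the coupled chain.

**Variance.** For $j\le k$,
$$
\mathbb E[D_k\mid\mathcal F_j]=P_\eta^{k-j}R(X_j)-P_0^{k-j}R(Y_j).
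$$
Fix $n$ large and apply (13) to each term, integrating in $y$ against the law of $X_j$ or of $Y_j$ respectively. With the moment bound in (12), this gives
$$
\big|\mathbb E[D_k\mid\mathcal F_j]-\mathbb ED_k\big|\le Ce^{-c(k-j)h}Q^{n+1}(X_j,Y_j).
$$
Multiply by $|D_j|\le C(rQ^n)(X_j,Y_j)$ and take expectations. The second bound in (12) gives

$$
|\operatorname{Cov}(D_j,D_k)|\le Ce^{-c(k-j)h}\,\mathbb E\big[(rQ^{2n+1})(X_j,Y_j)\big]\le C|\eta|\,e^{-c(k-j)h}. \tag{14}
$$

Summing over $j$ and $k$, we obtain $\operatorname{Var}(\sum_{k<N}D_k)\le C|\eta|N/h$. This is (5).

**Bias.** For a constant vector $v$, let $\mathcal A_v=v\cdot\nabla+\beta^{-1}\Delta$. For $u\in\mathscr S$, apply Taylor's formula to $t\mapsto\mathbb E\,u(x+tv+\sqrt{2/\beta}\,W_t)$ with $v=b_\eta(x)$:
$$
P_\eta u(x)=u(x)+h\mathcal L_\eta u(x)+h^2\mathcal E_u(x,b_\eta(x)),
$$
$$
\mathcal E_u(x,v)=\int_0^1(1-\tau)\,\mathbb E\big[(\mathcal A_v^2u)(x+\tau hv+\sqrt\tau\,sG)\big]\,d\tau.
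$$
The function $\mathcal E_u$ and its first derivatives grow at most polynomially in $(x,v)$. The bounds are uniform in $h$ and over bounded families of $u\in\mathscr S$. Summing along the chain gives

$$
-\frac1N\sum_{k<N}\mathbb E\,\mathcal L_\eta u(X_k)=\frac{\mathbb E[u(X_0)-u(X_N)]}{Nh}+\frac hN\sum_{k<N}\mathbb E\,\mathcal E_u\big(X_k,b_\eta(X_k)\big). \tag{15}
$$

The same identity holds for $(Y_k)$ with $\eta=0$.

Let $\bar S_N=N^{-1}\sum_{k<N}\mathbb E\,S(X_k)$. Take $u=\phi$ in both identities and subtract. By (2) and $X_0=Y_0$,
$$
\eta\Big(\mathbb E\widehat\Psi^h_{\eta,N}-\bar S_N\Big)=\frac{\mathbb E[\phi(Y_N)-\phi(X_N)]}{Nh}+\frac hN\sum_{k<N}\mathbb E\Big[\mathcal E_\phi\big(X_k,b_\eta(X_k)\big)-\mathcal E_\phi\big(Y_k,b(Y_k)\big)\Big].
$$
Since $|b_\eta(x)-b(y)|\le C(r+|\eta|)$, the mean value theorem bounds each difference on the right by $C(r+|\eta|)Q^n$ for some $n$, evaluated at the corresponding pair. By (12), each has expectation $O(|\eta|)$. Dividing by $|\eta|$,
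$$
\big|\mathbb E\widehat\Psi^h_{\eta,N}-\bar S_N\big|\le C\Big(\frac1{Nh}+h\Big).
$$

Next apply (15) to the solution of $-\mathcal L_\eta u_\eta=S-\nu_\eta(S)$ given by Proposition 1. The moment bound in (12) gives
$$
|\bar S_N-\nu_\eta(S)|\le C\Big(\frac1{Nh}+h\Big).
$$
Since $\nu_\eta(S)=\alpha_{R,\eta}$ by (2), this proves (6).

**Limit theorems.** Here $\eta$ and $h$ are fixed, so no uniformity is needed. We use two classical results for a Markov kernel $T$ and a function $V\ge1$.

- *Harris' theorem* [12]. Suppose that $TV\le\gamma V+K$ with $\gamma<1$, and that on each sublevel set of $V$ the measures $T(z,\cdot)$ dominate a common nonzero measure. Then $T$ has a unique invariant probability measure $\mu$, and $\mu(V)<\infty$. Moreover, there are $K'<\infty$ and $\kappa<1$ such that $|T^kg-\mu(g)|\le K'\kappa^kV$ whenever $|g|\le V$.
- *The ergodic and central limit theorems* [17, Theorem 17.0.1]. Suppose this conclusion holds and $g^2/V$ is bounded. Then, from any initial law, the averages of $g$ converge almost surely to $\mu(g)$ and satisfy a central limit theorem. The limiting variance, possibly zero, is the sum of the stationary autocovariances of $g$ over all integer lags.

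Take $V=Q^n$ with $n$ large. The drift condition is (7) with $k=1$. By (4), the chains merge at a point $z$ with sub-probability density equal to the minimum of the densities of $P_\eta(x,\cdot)$ and $P_0(y,\cdot)$ at $z$. For $(x,y)$ in a compact set and $|z|\le1$, this minimum is bounded below by a positive constant. Both results therefore apply.

We obtain almost sure convergence to $\alpha_{R,\eta,h}=\mu(D)/\eta$, and the central limit theorem with variance $\eta^{-2}\sum_{l\in\mathbb Z}\operatorname{Cov}_\mu(D_0,D_{|l|})$. Since $\mathbb ED_k\to\mu(D)$, letting $N\to\infty$ in (6) gives $|\alpha_{R,\eta,h}-\alpha_{R,\eta}|\le K_2h$.

It remains to identify the limit of
$$
N\operatorname{Var}\big(\widehat\Psi^h_{\eta,N}\big)=\frac1{\eta^2}\sum_{l\in\mathbb Z}\ \frac1N\sum_{0\le j<N-|l|}\operatorname{Cov}(D_j,D_{j+|l|}).
$$
For fixed $l$, the covariance tends to $\operatorname{Cov}_\mu(D_0,D_{|l|})$ as $j\to\infty$, because $D$ and $D\cdot T^{|l|}D$ have polynomial growth. By (14), dominated convergence applies to the sum over $l$. The limit is thus the variance in the central limit theorem. ∎

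## 4 Sharpness and Extensions

**The scaling in $\eta$ and $Nh$.** Take $d=1$, $b(x)=-x$, $F=1$, $R(x)=x$ and $\eta>0$, so that $\alpha_{R,\eta}=1$. The coupling preserves the order $X_k\ge Y_k$. Hence $D=r$ and $a=(1-h)r+h\eta$ along the chain. Lemma 3 gives
$$
Tr=a,\qquad Tr^3=a^3+24ha/\beta.
$$

By the first identity, $\mathbb ED_k=\eta(1-(1-h)^k)$. The absolute bias is therefore $(1-(1-h)^N)/(Nh)$, so the term $1/(Nh)$ in (6) is needed.

At stationarity, the two identities give $\mu(r)=\mu(a)=\eta$ and $\mu(r^3)\ge(1-3h)\mu(r^3)+24h\eta/\beta$. Thus $\mu(r^3)\ge8\eta/\beta$. Also $\mu(r^4)\le C\eta$ by (12), so the Cauchy–Schwarz inequality gives $\mu(r^2)\ge\mu(r^3)^2/\mu(r^4)\ge c\eta$. The stationary autocorrelation of $r$ at lag $l$ is $(1-h)^{|l|}$. For small $\eta$ it follows that
$$
\sigma^2_{\eta,h}=\frac{2-h}{h\eta^2}\big(\mu(r^2)-\eta^2\big)\ge\frac{c}{h\eta}.
$$
So (5) has the optimal order in both $\eta$ and $h$.

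**A weaker hypothesis.** Contractivity at infinity was used only to derive (3). Theorem 2 therefore remains true if that condition is replaced by $\langle x,b(x)\rangle\le-m|x|^2+C$, with the other hypotheses unchanged.

## Appendix A. Proof of Proposition 1

We use (7) and (13), whose proofs do not depend on Proposition 1. Let $\mathcal P^\eta_t$ be the semigroup of (1).

*The invariant measure.* For Lipschitz coefficients, the Euler scheme with step $t/k$ converges in $L^1$ at time $t$ to the diffusion [15, Theorem 10.2.2]. By (7), continuous functions of polynomial growth are uniformly integrable along this limit. So (7) and (13) pass to the limit. For $g\in\mathscr S$ and large $n$,

$$
\mathcal P_t^\eta\big(|\cdot|^{2n}\big)(x)\le e^{-ct}Q(x,x)^n+C,\qquad
|\mathcal P^\eta_tg(x)-\mathcal P^\eta_tg(y)|\le Ce^{-ct}|x-y|\,Q(x,y)^n. \tag{16}
$$

The semigroup is Feller, and the first bound gives tightness. The Krylov–Bogoliubov argument thus provides an invariant probability measure $\nu_\eta$. Any such measure satisfies
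$$
\nu_\eta\big(|\cdot|^{2n}\wedge K\big)\le\int\Big[\big(e^{-ct}Q(x,x)^n+C\big)\wedge K\Big]\,\nu_\eta(dx).
$$
Letting $t\to\infty$ and then $K\to\infty$ gives $\nu_\eta(|\cdot|^{2n})\le C$. Integrating the second bound in (16) against $\nu_\eta(dy)$ now gives

$$
|\mathcal P^\eta_tg(x)-\nu_\eta(g)|\le Ce^{-ct}(1+|x|^2)^{n+1}. \tag{17}
$$

In particular, $\nu_\eta$ is unique.

*The Poisson equation.* Define $u_\eta=\int_0^\infty(\mathcal P^\eta_tg-\nu_\eta(g))\,dt$. By (16) and (17), $u_\eta$ is locally Lipschitz, and $u_\eta$ and $\nabla u_\eta$ have polynomial bounds uniform in $\eta$.

When the drift is Lipschitz, and the drift and $g$ are $C^2$ with polynomially growing derivatives, $\mathcal P_t^\eta g$ is a classical solution of $\partial_t\mathcal P^\eta_tg=\mathcal L_\eta\mathcal P^\eta_tg$ [10, Chapter 5, Section 6]. Test this equation against a function in $C_c^\infty$ and integrate over $t\in(0,\infty)$. This gives $-\mathcal L_\eta u_\eta=g-\nu_\eta(g)$ in distributions, that is,

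$$
\Delta u_\eta=-\beta\big(g-\nu_\eta(g)+b_\eta\cdot\nabla u_\eta\big). \tag{18}
$$

*Regularity.* We use interior regularity for the Laplacian [9, Section 6.3.1]. If $u\in H^1(B(x,2))$ and $\Delta u\in H^k(B(x,2))$, then $u\in H^{k+2}(B(x,1))$ and
$$
\|u\|_{H^{k+2}(B(x,1))}\le C_{k,d}\big(\|\Delta u\|_{H^k(B(x,2))}+\|u\|_{L^2(B(x,2))}\big).
$$

Suppose that $\|u_\eta\|_{H^{k+1}(B(x,1))}$ has a polynomial bound in $x$, uniform in $\eta$. We have just shown this for $k=0$. By covering, the same holds on balls of radius $2$. By Assumption 2, the right side of (18) then has such a bound in $H^k(B(x,2))$. The interior estimate gives such a bound for $\|u_\eta\|_{H^{k+2}(B(x,1))}$.

By induction the bound holds at every order. The Sobolev embedding on unit balls then shows that $(u_\eta)$ is bounded in $\mathscr S$. ∎
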